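\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bdiag}{Bdiag}

\begin{document}

\title{Non-Separating Local Maxima in Gaussian Independent Vector Analysis and the Number of Solutions of Extended SeDJoCo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-blind Gaussian Independent Vector Analysis (IVA) with $K$ sources and $M$ datasets, the likelihood equations form the extended ``Sequentially Drilled'' Joint Congruence (SeDJoCo) problem. Earlier work related the multiplicity of its solutions to the $K!$ orderings of the sources, and bounded their number by $2^{MK^2}$. In this paper we show that the likelihood can have $e^{cMK^2}$ strict local maxima which do not separate the sources in any order: at each of them, no output draws more than a prescribed fraction $\delta$ of its power from any one source. The constant $c>0$ depends only on $\delta$, and the order $MK^2$ is the largest possible. This occurs with the true covariance matrices, for all sufficiently long observations, and on an open set of models whose induced Cram\'er-Rao Lower Bound (iCRLB) is below $\delta/T$ for $T$ samples. We also count the solutions exactly. For generic target-matrices there are $Z_K^M$ complex solutions, where $Z_K$ is a weighted count of alternating sign matrices, of order $(\pi/2)^{K^2}K^{1/12}$.
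\end{abstract}

\section{Introduction}
Most methods for Independent Component Analysis (ICA) and Independent Vector Analysis (IVA, \cite{anderson}) estimate the demixing matrices by local optimization of a non-concave criterion. Their reliability depends on whether every local optimum separates the sources, at least when the observations are long. This is known to hold for certain kurtosis-based criteria (e.g., \cite{delfosse,jin}), and to fail for entropy-based criteria with multimodal sources \cite{phamvrins}. Here we consider Maximum Likelihood (ML) separation of Gaussian sources with known covariance matrices.

\subsection{From the Gaussian Likelihood to Extended SeDJoCo}
We use the model of Weiss, Yeredor, Cheema and Haardt \cite{weiss}. The observations are
\begin{equation}
X^{(m)}=A^{(m)}S^{(m)}\in\R^{K\times T},\quad m=1,\ldots,M,
\end{equation}
with unknown invertible $A^{(m)}$. The $k$-th rows of $S^{(1)},\ldots,S^{(M)}$ make up the $k$-th Source Component Vector (SCV). The SCVs are independent, zero-mean and Gaussian. The $k$-th has a known Positive Definite (PD) covariance matrix with $T\times T$ blocks $C_k^{(m,m')}$, and its inverse has blocks $P_k^{(m,m')}$. The target-matrices are
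\begin{equation}\label{eq:targets}
Q_k^{(m,m')}\triangleq\frac1T X^{(m)}P_k^{(m,m')}X^{(m')\T},
\end{equation}
and $\Omega_k$ denotes the $KM\times KM$ matrix with these blocks. Let $b_k^{(m)\T}$ be the $k$-th row of the demixing matrix $B^{(m)}$, and let $b_k$ be the concatenation of $b_k^{(1)},\ldots,b_k^{(M)}$. Up to a constant, the normalized log-likelihood is
\begin{equation}\label{eq:lik}
\mathcal L=\sum_{m=1}^M\log|\det B^{(m)}|-\frac12\sum_{k=1}^K b_k^\T\Omega_kb_k .
\end{equation}
Its critical points are the real solutions of the extended ``Sequentially Drilled'' Joint Congruence (SeDJoCo) equations
\begin{equation}\label{eq:sed}
\sum_{m'=1}^M B^{(m)}Q_k^{(m,m')}B^{(m')\T}e_k=e_k,\quad\forall k,m,
\end{equation}
where $e_k$ is the $k$-th unit vector. The case $M=1$ is standard SeDJoCo \cite{yeredor12}, which is also the inner problem of auxiliary-function IVA \cite{scheibler}.

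The difficulty of a model is measured by the induced Cram\'er-Rao Lower Bound (iCRLB) on the Interference-to-Source Ratio (ISR). For source $\ell$ in output $k\ne\ell$ of dataset $m$, it equals \cite{anderson,weiss}
\begin{equation}\label{eq:crb}
\frac1T\,e_m^\T\left[\mathcal K_{k\ell}-\mathcal K_{\ell k}^{-1}\right]^{-1}e_m\cdot
\frac{\Tr C_\ell^{(m,m)}}{\Tr C_k^{(m,m)}},
\end{equation}
where $\mathcal K_{k\ell}[m,m']\triangleq\frac1T\Tr\big(P_k^{(m',m)}C_\ell^{(m,m')}\big)$.

\subsection{From Permuted Solutions to Non-Separating Solutions}
It is shown in \cite{weiss} that \eqref{eq:sed} has a solution whenever all $\Omega_k$ are PD. That paper also notes the B\'ezout bound $2^{MK^2}$ and describes, partly as a conjecture, $K!$ solutions obtained by reordering the target-matrices. For $M=1$, procedures for detecting a sub-optimal solution and re-initializing the solver were proposed in \cite{yeredor16,weiss17}. Two questions remain. Can a local maximum be worse than a separation in the wrong order? And how many solutions are there? To our knowledge, neither has been answered beyond special cases such as $K=2$, $M=1$, where \eqref{eq:sed} is a generalized eigenvalue problem.

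Our main result, Theorem~\ref{thm:main}, answers the first question. A correctly specified model with a small iCRLB can have $e^{cMK^2}$ local maxima at which every output is a mixture of many sources, and additional data do not remove them. Theorem~\ref{thm:count} answers the second question over $\C$, for all $K$ and $M$.

Several ingredients come from other fields. The construction of local maxima uses the quadratic weights of Strassen's degeneration of matrix multiplication \cite{strassen}, in a limiting argument of Viro's type (see \cite{sturmfels}). It also uses the classical weighing matrix of order $7$ and weight $4$ \cite{geramita}. The degree computation in Theorem~\ref{thm:count} is an instance of Kazarnovskii's formula \cite{kaz}, which Brandt \textit{et al.} \cite{brandt} applied to the orthogonal group. The closest counting problem we know of is that of Friedman and Ho\c{s}ten \cite{friedman}, for sums of quadratic forms under an orthogonality constraint. They computed small cases and observed experimentally that diagonal matrices already give the generic count.

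Section~\ref{sec:max} constructs the local maxima, and Section~\ref{sec:count} counts the solutions. Section~\ref{sec:ex} gives low-dimensional examples, and Section~\ref{sec:conc} concludes. Two lemmas are proved in the appendices.

\section{Non-Separating Local Maxima}\label{sec:max}
\subsection{Problem Formulation and Main Result}
Call a model \emph{periodic} if the time samples of the $k$-th SCV are independent $\mathcal N(0,\Sigma_k(t))$ vectors in $\R^M$, where the PD matrices $\Sigma_k(t)$ have a common period $T_0$. With $G^{(m)}\triangleq B^{(m)}A^{(m)}$, the fraction of the power of output $k$ in dataset $m$ which comes from source $\ell$ is
\begin{equation}
\rho_{k\ell}^{(m)}\triangleq\frac{(G_{k\ell}^{(m)})^2\,\Tr C_\ell^{(m,m)}}{\sum_j (G_{kj}^{(m)})^2\,\Tr C_j^{(m,m)}} .
\end{equation}
Separation, in any order, requires $\max_\ell\rho_{k\ell}^{(m)}\approx1$. A local extremum is \emph{nondegenerate} if its Hessian is definite. Two solutions are \emph{essentially different} if they are not related by permuting and scaling the rows within each dataset.

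\begin{thm}[non-separating local maxima]\label{thm:main}
For every $\delta\in(0,1)$ there are integers $K_0$ and $K_1$ such that, for all $K\ge K_1$ and $M\ge1$, some periodic model has the following properties.
\begin{enumerate}
\item For all large $T$, all the bounds \eqref{eq:crb} are less than $\delta/T$.
\item With probability $1$ (w.p.1), for all large $T$, the likelihood \eqref{eq:lik} has at least $\exp(MK^2/K_0^2)$ essentially different nondegenerate local maxima at which
\begin{equation}
\rho_{k\ell}^{(m)}<\delta,\quad\forall m,\ \forall\ell,\ \forall k\le K_0\lfloor K/K_0\rfloor .
\end{equation}
\end{enumerate}
Both properties persist under all sufficiently small changes of the matrices $\Sigma_k(1),\ldots,\Sigma_k(T_0)$.
\end{thm}

Note that all outputs are covered when $K_0$ divides $K$. By the last statement, the datasets may all be correlated. The B\'ezout bound shows that the order $MK^2$ cannot be improved.

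The proof has three stages. We first produce many real zeros of a system that is quadratic to leading order. We then turn these zeros into local minima of a weighted sum of squared entries on an orthogonal group $\Or(d)$. Finally, we realize this function within a Gaussian likelihood.

The stages are joined by a standard perturbation principle. A \emph{valley} of a smooth function $f$ is a submanifold $\mathcal V$ of critical points, at each of which the Hessian is positive semidefinite with kernel equal to the tangent space of $\mathcal V$.

\begin{lem}[perturbation of a valley]\label{lem:valley}
Let $\mathcal V$ be a valley of $f$, and let $g_\eps$ be smooth jointly in $\eps$ and its argument. If $g_0|_{\mathcal V}$ has a nondegenerate local minimum at $p$, then for all small $\eps>0$ the function $f+\eps g_\eps$ has a nondegenerate local minimum $p_\eps$, and $p_\eps\to p$ as $\eps\to0$.
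\end{lem}

The proof is recalled in Appendix~\ref{app:valley}.

\subsection{A System with Many Real Zeros}
Let $\mathcal I$ be the set of the $n\ge3$ integers in $(-n/2,n/2]$, and let $\tau(n)$ be the number of its three-element subsets with sum zero. There are $\frac34n^2+O(n)$ ordered pairs $(i,j)\in\mathcal I^2$ with $-i-j\in\mathcal I$, so
\begin{equation}\label{eq:tau}
\tau(n)=n^2/8+O(n).
\end{equation}
In this subsection $x$, $\eps$ and $F$ are vectors indexed by the two-element subsets of $\mathcal I$. A zero of a square system is \emph{simple} if the Jacobian there is invertible.

\begin{lem}[decoupling into triples]\label{lem:triples}
Let $F(x,\eps)$ be real analytic near $(0,0)$, with
\begin{equation}\label{eq:F}
F_{ij}=\eps_{ij}x_{ij}-\sum_{\ell\ne i,j}\gamma_{ij\ell}(\eps)\,x_{i\ell}x_{j\ell}+O(\|x\|^3)
\end{equation}
and all $\gamma_{ij\ell}(0)\ne0$. Then there are arbitrarily small $\eps$ for which $F(\cdot,\eps)$ has at least $5^{\tau(n)}$ simple real zeros in any prescribed neighborhood of $0$.
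\end{lem}

\begin{IEEEproof}
The integers $w_{ij}\triangleq i^2+j^2+4ij$ satisfy
\begin{equation}
w_{ij}+w_{i\ell}+w_{j\ell}=2(i+j+\ell)^2 .
\end{equation}
Fix an integer $\Lambda>4\max|w_{ij}|$. A pair $\{i,j\}$ lies in at most one zero-sum triple $\{i,j,\ell\}$. Put $c_{ij}=\gamma_{ij\ell}(0)$ if it does, and $c_{ij}=1$ otherwise. Substitute
\begin{equation}
x_{ij}=u^{\Lambda+w_{ij}}y_{ij},\qquad \eps_{ij}=c_{ij}u^{\Lambda-2w_{ij}},
\end{equation}
and divide $F_{ij}$ by $c_{ij}u^{2\Lambda-w_{ij}}$. The linear term becomes $y_{ij}$. The $\ell$-th quadratic term acquires the factor $u^{2(i+j+\ell)^2}$. Every remaining term contains $u$ to a power of at least $\Lambda-4\max|w_{ij}|>0$.

The rescaled system is therefore analytic in $(y,u)$ for bounded $y$ and small $u$. At $u=0$ it consists of the equation $y_{ij}=0$ for each pair in no zero-sum triple, and of the equations
\begin{equation}
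y_{ij}=y_{i\ell}y_{j\ell},\quad y_{i\ell}=y_{ij}y_{j\ell},\quad y_{j\ell}=y_{ij}y_{i\ell}
\end{equation}
for each zero-sum triple. Different triples involve disjoint variables. Each has five solutions: the origin, with Jacobian determinant $1$, and the four sign vectors with product $1$, with Jacobian determinant $-4$. By the implicit function theorem, all $5^{\tau(n)}$ simple zeros persist for small $u>0$.
\end{IEEEproof}

\begin{lem}[two coupled orthogonal matrices]\label{lem:pair}
There are real numbers $r_{k\ell}$ such that
\begin{equation}\label{eq:g}
g(U,V)\triangleq\sum_{k\ne\ell}(V_{k\ell}-r_{k\ell}U_{k\ell})^2
\end{equation}
has at least $5^{\tau(n)}$ zeros on $\Or(n)^2$ which are nondegenerate minima.
\end{lem}

\begin{IEEEproof}
Index rows and columns by $\mathcal I$, and put $r_{ij}=2$ and $r_{ji}=2+\eps_{ij}$ for $i<j$. Near the identity, the entries $x_{ij}=U_{ij}$, $i<j$, are analytic coordinates on $\Or(n)$. Since $U_{ii}=1+O(\|x\|^2)$, orthogonality of rows $i$ and $j$ gives
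\begin{equation*}
U_{ji}=-x_{ij}-q_{ij}(x)+O(\|x\|^3),\quad q_{ij}(x)=\sum_{\ell\ne i,j}\pm x_{i\ell}x_{j\ell}.
\end{equation*}
The equations $V_{ij}=2U_{ij}$, $i<j$, say that $V$ has coordinates $2x$. The remaining equations $V_{ji}-r_{ji}U_{ji}=0$ become
\begin{equation*}
\eps_{ij}x_{ij}-(2-\eps_{ij})q_{ij}(x)+O(\|x\|^3)=0,
\end{equation*}
and Lemma~\ref{lem:triples} applies. A simple zero of a system is a nondegenerate minimum of its sum of squares.
\end{IEEEproof}

\subsection{Entrywise Costs on the Orthogonal Group}
An \emph{entrywise cost} on $\Or(d)$ is a function
\begin{equation}
h_\Theta(Y)\triangleq\sum_{k,\ell}\Theta_{k\ell}Y_{k\ell}^2,\qquad\Theta\in\R^{d\times d}.
\end{equation}
We wish to reproduce \eqref{eq:g} by such a cost, and at the same time to make all entries of the minimizers small. Both are achieved with a rigid pattern of zeros.

Let $W$ be the circulant matrix, indexed by $\Z_7$, with first row
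\begin{equation}
\tfrac12\,[\,-1\;\;1\;\;1\;\;0\;\;1\;\;0\;\;0\,].
\end{equation}
For $v\in\{1,2,4\}$, the supports of rows $i$ and $i+v$ meet exactly in columns $i+v$ and $i+2v$, and the two products there cancel. This covers all pairs of rows, so $W$ is orthogonal. Likewise, any two columns meet in exactly two rows. We regard the support $\mathcal S$ of $W$ as a connected bipartite graph on $7+7$ vertices.

\begin{lem}[rigidity]\label{lem:rigid}
Partition $Y\in\Or(7d)$ into $d\times d$ blocks $Y_{[ij]}$. The set
\begin{equation*}
\mathcal W_d\triangleq\{Y:\ Y_{[ij]}=W_{ij}L_iR_j,\ \ L_i,R_j\in\Or(d)\}
\end{equation*}
is a valley of the entrywise cost $h_*(Y)\triangleq\sum_{(i,j)\notin\mathcal S}\|Y_{[ij]}\|_{\rm F}^2$. The normalized blocks $Y_{[ij]}/W_{ij}$ on the edges of any spanning tree of $\mathcal S$ identify $\mathcal W_d$ with $\Or(d)^{13}$.
\end{lem}

The proof is given in Appendix~\ref{app:rigid}. For $d=1$ the valley is finite, so $W$ itself is a nondegenerate minimum of $h_*$.

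\begin{prop}[many minima with small entries]\label{prop:orth}
Let $n\ge3$, $s\ge1$ and $d=7^{s+1}n$. Some entrywise cost on $\Or(d)$ has at least $5^{\tau(n)}$ nondegenerate local minima at which $Y_{k\ell}^2<3^{-s}$ for all $k,\ell$.
\end{prop}

\begin{IEEEproof}
Let $s=1$, and consider $\mathcal W_{7n}\subset\Or(49n)$. Choose a spanning tree which contains three corners $(i',j)$, $(i,j)$, $(i,j')$ of a rectangle in $\mathcal S$. Denote the normalized blocks on the tree by $Y_1,\ldots,Y_{13}\in\Or(7n)$, beginning with these three. The normalized block at the fourth corner is
\begin{equation}\label{eq:fourth}
L_{i'}R_{j'}=Y_1Y_2^\T Y_3 .
\end{equation}
Put $H=W\otimes I_n$. Let $f$ be the sum of squares of
\begin{itemize}
\item the entries of $Y_1$ outside the support of $H$, and of $Y_3$ outside the support of $H^\T$;
\item the off-diagonal entries of $Y_2$ outside its first two diagonal $n\times n$ blocks; and
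\item the off-diagonal entries of $Y_4,\ldots,Y_{13}$.
\end{itemize}
Then $f$ vanishes on the copy $\mathcal V$ of $\Or(n)^2$ given by
\begin{equation*}
Y_1=Y_3^\T=H,\quad Y_2^\T=\Bdiag(U,V,I_{5n}),
\end{equation*}
and $Y_4=\cdots=Y_{13}=I$, where $\Bdiag$ forms a block-diagonal matrix.

The kernel of the Hessian of $f$ on $\mathcal W_{7n}$ consists of the tangent vectors whose penalized entries vanish. Their $Y_2$ component is block-diagonal, and so only moves $U$ and $V$. Their components $Y_4,\ldots,Y_{13}$ are diagonal and antisymmetric, hence zero. Their $Y_1$ and $Y_3$ components vanish by Lemma~\ref{lem:rigid} with $d=1$, because $H$ is a permuted direct sum of $n$ copies of $W$. Thus $\mathcal V$ is a valley of $f$.

On $\mathcal V$, the matrix \eqref{eq:fourth} equals $H\Bdiag(U,V,I_{5n})H^\T$. Rows $6$ and $0$ of $W$ meet in columns $0$ and $1$, so the $(6,0)$ block of this matrix is $(V-U)/4$. Hence all entries of $U$, $V$ and $V-U$ occur, up to fixed factors, among the entries of $Y$. The identity
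\begin{equation*}
(v-ru)^2=(1-r)v^2+(r^2-r)u^2+r(v-u)^2
\end{equation*}
now shows that \eqref{eq:g} is the restriction to $\mathcal V$ of an entrywise cost $\tilde g$ on $\Or(49n)$. We regard $f$ as an entrywise cost on $\Or(49n)$ as well.

By Lemmas~\ref{lem:valley} and~\ref{lem:pair}, for a small $\eps_1>0$ the function $f+\eps_1\tilde g$ has $5^{\tau(n)}$ nondegenerate local minima on $\mathcal W_{7n}$. By Lemmas~\ref{lem:valley} and~\ref{lem:rigid}, for a small $\eps_2>0$ the entrywise cost $h_*+\eps_2(f+\eps_1\tilde g)$ has as many on $\Or(49n)$, arbitrarily close to $\mathcal W_{7n}$. Squared entries on $\mathcal W_{7n}$ are at most $1/4$, which settles the case $s=1$.

Suppose now that $h_\Theta$ on $\Or(d)$ satisfies the claim for $s$, and let $Y^\circ$ be one of its minima. The function $\sum_{(i,j)\in\mathcal S}h_\Theta(Y_{[ij]}/W_{ij})$ has a nondegenerate local minimum at $W\otimes Y^\circ$ when its $28$ normalized blocks vary freely in $\Or(d)$. It therefore has one on the submanifold $\mathcal W_d$. Adding a small multiple of this function to $h_*$ and applying Lemma~\ref{lem:valley} gives the claim for $s+1$.
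\end{IEEEproof}

\subsection{Realization by Gaussian Sources}
For $M=1$ and source variances $\sigma_k^2(t)$, the negative log-likelihood tends, up to a constant, to
\begin{equation}\label{eq:fPhi}
f_\Phi(G)\triangleq\frac12\sum_{k,\ell}\Phi_{k\ell}G_{k\ell}^2-\log|\det G|,
\end{equation}
where $\Phi_{k\ell}$ is the time average of $\sigma_\ell^2/\sigma_k^2$. Correct specification restricts $\Phi$; for instance, $\Phi_{kk}=1$ and $\Phi_{k\ell}\Phi_{\ell k}\ge1$. We therefore place the cost of Proposition~\ref{prop:orth} in off-diagonal blocks of $\Phi$, and confine $G$ to these blocks by arranging the sources in a cycle.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose $s\ge1$ with $3^{-s}\le\delta$, and put $K_0=5\cdot7^{s+1}$, $n=\lfloor K/K_0\rfloor$ and $d=7^{s+1}n$. We may assume $n\ge3$. Let $h_\Theta$ be the cost of Proposition~\ref{prop:orth}.

\emph{1) The weights.} Divide the first $5d$ indices into five groups of size $d$, labeled by $a\in\Z_5$. Let each remaining index form a group of its own, and let $a(k)$ be the group of $k$. Let the permutation $\pi$ send $a\in\Z_5$ to $a+1$ and fix the other groups.

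Assign a unit vector $z_a$ to each group. The five large groups get the consecutive vertices of a regular pentagon in a plane. The others get orthonormal vectors orthogonal to that plane. Then
\begin{equation}\label{eq:mono}
(z_a-z_b)^\T(z_{\pi a}-z_{\pi b})>0,\quad\forall a\ne b,
\end{equation}
since the left side is $\cos72^\circ\|z_a-z_b\|^2$, $1+\cos72^\circ$ or $2$. Choose $\nu>0$ with $(e^\nu-e^{-\nu})^{-1}<\delta$. Then choose $\kappa>0$ so that $\kappa$ times the left side of \eqref{eq:mono} always exceeds $2\nu$.

Let $D$ have the blocks $\Theta$ at $(a,a+1)$ and $\Theta^\T$ at $(a+1,a)$, for $a\in\Z_5$, and zeros elsewhere. For small $\eps$ the matrix with entries
\begin{equation*}
\kappa z_{a(k)}^\T z_{a(\ell)}+\nu1_{\{k=\ell\}}-\eps D_{k\ell}
\end{equation*}
is PD and has a constant diagonal. Let $\xi$ be a zero-mean Gaussian vector with this covariance. All $E[e^{\xi_k}]$ are equal, and
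\begin{multline}\label{eq:Phi}
\Phi^\eps_{k\ell}\triangleq E\big[e^{\xi_\ell-\xi_k}\big]\\
=\exp\big(\kappa(1-z_{a(k)}^\T z_{a(\ell)})+\nu1_{\{k\ne\ell\}}+\eps D_{k\ell}\big).
\end{multline}

\emph{2) A valley of $f_{\Phi^0}$.} On the block $(a,\pi a)$, the matrix $\Phi^0$ equals a constant $\alpha_a\le\exp(\kappa(1-z_a^\T z_{\pi a})+\nu)$. On the block $(a,\pi b)$, its entries are at least $\beta_{ab}\triangleq\exp(\kappa(1-z_a^\T z_{\pi b}))$. The choice of $\kappa$ gives
\begin{equation}\label{eq:ab}
\beta_{ab}\beta_{ba}>\alpha_a\alpha_b,\quad\forall a\ne b.
\end{equation}
Let $\mathcal V$ consist of the matrices $G$ whose block $(a,\pi a)$ is $\alpha_a^{-1/2}Y_a$, with $Y_a$ orthogonal, and whose other blocks vanish. On $\mathcal V$ the gradient $\Phi^0\circ G-G^{-\T}$ is zero, where $\circ$ is the entrywise product.

Write a direction as $\Delta=EG$, so that its block $(a,\pi b)$ is $\alpha_b^{-1/2}E_{ab}Y_b$. The Hessian form is $\sum\Phi^0_{k\ell}\Delta_{k\ell}^2+\Tr(E^2)$, which is at least
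\begin{multline*}
\frac12\sum_a\|E_{aa}+E_{aa}^\T\|_{\rm F}^2
+\sum_{a<b}\Big[\frac{\beta_{ab}}{\alpha_b}\|E_{ab}\|_{\rm F}^2\\
+\frac{\beta_{ba}}{\alpha_a}\|E_{ba}\|_{\rm F}^2+2\Tr(E_{ab}E_{ba})\Big].
\end{multline*}
By \eqref{eq:ab} and the Cauchy-Schwarz inequality, each bracket is a PD form in $(E_{ab},E_{ba})$. The Hessian form is thus nonnegative, and it vanishes only for block-diagonal antisymmetric $E$. These are the tangent directions of $\mathcal V$, so $\mathcal V$ is a valley.

\emph{3) The minima.} By \eqref{eq:Phi}, $f_{\Phi^\eps}=f_{\Phi^0}+\eps g_\eps$ with $g_\eps$ smooth and
\begin{equation*}
g_0|_{\mathcal V}=\frac12\sum_{a\in\Z_5}h_\Theta(Y_a).
\end{equation*}
Lemma~\ref{lem:valley} gives, for small $\eps>0$, at least $5^{5\tau(n)}$ nondegenerate local minima of $f_{\Phi^\eps}$ at which
\begin{equation}\label{eq:strict1}
G_{k\ell}^2<\delta\sum_jG_{kj}^2,\quad\forall k\le5d,\ \forall\ell .
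\end{equation}
Since $\Phi^0_{k\ell}\ge e^\nu$ for $k\ne\ell$, we can fix $\eps$ so that also
\begin{equation}\label{eq:strict2}
\Phi^\eps_{k\ell}-1/\Phi^\eps_{\ell k}>1/\delta,\quad\forall k\ne\ell .
\end{equation}

\emph{4) The model.} As a function of the $G^{(m)}$, the likelihood is \eqref{eq:lik} up to a constant, with $S^{(m)}$ replacing $X^{(m)}$ in \eqref{eq:targets}. In any periodic model, the strong law of large numbers shows that these target-matrices converge w.p.1 to diagonal matrices. The $\ell$-th diagonal entry of the limit is
\begin{equation}\label{eq:limit}
\frac1{T_0}\sum_{t=1}^{T_0}[\Sigma_k(t)^{-1}]_{mm'}[\Sigma_\ell(t)]_{mm'},
\end{equation}
which is also the limit of $\mathcal K_{k\ell}[m,m']$.

Applying the law of large numbers to copies of $\xi$, we can find deterministic vectors $\xi(1),\ldots,\xi(T_0)$ over which the averages of all $e^{\xi_\ell-\xi_k}$ and all $e^{\xi_k}$ are arbitrarily close to their expectations. Put $\Sigma_k(t)=e^{\xi_k(t)}I_M$, extended periodically. The sources then have nearly equal powers, the limit of $\mathcal K_{k\ell}$ is close to $\Phi_{k\ell}^\eps I_M$, and the limiting target-matrices are close to those of
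\begin{equation*}
-\sum_{m=1}^Mf_{\Phi^\eps}(G^{(m)}).
\end{equation*}
This function has $5^{5M\tau(n)}$ nondegenerate local maxima satisfying \eqref{eq:strict1} in every dataset. Finitely many nondegenerate maxima, and the strict inequalities \eqref{eq:strict1} and \eqref{eq:strict2}, survive small changes of the coefficients. We obtain property~1, and property~2 with $5^{5M\tau(n)}$ distinct maxima, for this model and all nearby periodic models.

\emph{5) Essential difference.} Once the order and the signs of the rows are fixed, $\mathcal L$ is strictly concave in their scales. Hence at most $(2^KK!)^M$ critical points are related to a given one by permutation and scaling. By \eqref{eq:tau},
\begin{equation*}
\log\frac{5^{5\tau(n)}}{2^KK!}=\frac{5\log5}{8}\cdot\frac{K^2}{K_0^2}+O(K\log K).
\end{equation*}
Since $5\log5>8$, this exceeds $K^2/K_0^2$ for all large $K$.
\end{IEEEproof}

Each of these maxima attracts Newton's method, and gradient ascent with a small step, from an open set of initial guesses. Each passes the second-order test for a maximum, and no reordering of its rows separates the sources.

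\section{The Number of Solutions of Extended SeDJoCo}\label{sec:count}
\subsection{Complex Solutions}
An \emph{alternating sign matrix} is a square matrix with entries in $\{0,\pm1\}$ such that, in each row and column, the nonzero entries alternate in sign and sum to $1$. Let $\mathcal A_K$ be the set of those of order $K$, let $\|J\|_0$ be the number of nonzero entries of $J$, and define
\begin{equation}
Z_K\triangleq\sum_{J\in\mathcal A_K}2^{\|J\|_0}.
\end{equation}
The permutation matrices contribute $2^KK!$ to this sum.

Under the standard bijection \cite{kuperberg}, $Z_K$ is the partition function of the six-vertex model with domain wall boundary conditions and weights $a=b=1$, $c=2$. We use two known facts about it. The first is the Izergin-Korepin formula (\cite{izergin}; see \cite[(1.7)--(1.8)]{bleher} with $x=0$):
\begin{equation}\label{eq:IK}
Z_K=\det\left[\big(1+(-1)^{i+j}\big)\binom{i+j}{i}\right]_{i,j=0}^{K-1}.
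\end{equation}
The second is due to Bleher and Bothner \cite[Thm.~2]{bleher}: for a constant $c_0>0$,
\begin{equation}\label{eq:BB}
Z_K=c_0\,(\pi/2)^{K^2}K^{1/12}\big(1+O(1/K)\big).
\end{equation}

We now allow arbitrary complex target-matrices in \eqref{eq:sed}, keeping the ordinary transpose. A set of target-matrices is \emph{decoupled} if $Q_k^{(m,m')}=0$ for all $m\ne m'$.

\begin{thm}[the exact number of solutions]\label{thm:count}
For any target-matrices, \eqref{eq:sed} has at most $Z_K^M$ isolated complex solutions. Let $\mathcal Q$ be any complex linear space of sets of target-matrices which contains all decoupled sets of diagonal matrices. Outside a proper algebraic subset of $\mathcal Q$, there are exactly $Z_K^M$ complex solutions, and all are simple.
\end{thm}

\begin{IEEEproof}
Put $N=MK^2$. Let $\Psi^{(m)}(B)$ be the matrix whose $k$-th row is $\big(\sum_{m'}Q_k^{(m,m')}b_k^{(m')}\big)^\T$. Then \eqref{eq:sed} reads $B^{(m)}\Psi^{(m)}(B)^\T=I$. The solutions are thus the intersection, in $\C^{2N}$, of the graph of the linear map $B\mapsto\Psi(B)$ with the variety
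\begin{equation*}
\Gamma\triangleq\{(B,\Psi):B^{(m)}\Psi^{(m)\T}=I\ \ \forall m\}\cong\mathrm{GL}_K(\C)^M .
\end{equation*}
This variety is smooth and irreducible, of dimension $N$, and does not depend on the target-matrices.

\emph{1) The degree of $\Gamma$.} Let $\mathcal H(u)$ be the dimension of the space of polynomials of degree at most $u$, restricted to $\Gamma$. Then $\mathcal H(u)\sim(\deg\Gamma)u^N/N!$. This space is spanned by the matrix coefficients of tensor products of at most $u$ standard or dual representations of the $M$ factors.

The irreducible representations $V_\lambda$ of $\mathrm{GL}_K$ are indexed by integers $\lambda_1\ge\cdots\ge\lambda_K$. The least number of standard or dual factors whose product contains $V_\lambda$ is $\|\lambda\|_1$. Indeed, each factor changes the $\ell^1$ norm of a weight by at most one. Conversely, $V_\lambda$ occurs in the tensor product of the representations given by the positive and the negative entries of $\lambda$. By the Peter-Weyl theorem,
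\begin{equation*}
\mathcal H(u)=\sum_{\sum_m\|\lambda^{(m)}\|_1\le u}\ \prod_{m=1}^M(\dim V_{\lambda^{(m)}})^2 .
\end{equation*}
Weyl's formula is $\dim V_\lambda=\prod_{i<j}(\lambda_i-\lambda_j+j-i)/(j-i)$. Define on $\R^K$
\begin{equation*}
p(x)\triangleq\frac{\prod_{i<j}(x_i-x_j)^2}{K!\prod_{j=0}^{K-1}(j!)^2}.
\end{equation*}
Passing from Riemann sums to integrals, and then using homogeneity, we get
\begin{align*}
\deg\Gamma&=N!\int_{\sum_m\|x^{(m)}\|_1\le1}\prod_{m=1}^Mp(x^{(m)})\,dx\\
&=\left(\int_{\R^K}p(x)e^{-\|x\|_1}dx\right)^M .
\end{align*}
The moments of $e^{-|x|}$ on $\R$ are $\mu_j=(1+(-1)^j)j!$. By Andr\'eief's identity, the last integral equals $\det[\mu_{i+j}/(i!\,j!)]$, which is \eqref{eq:IK}. So $\deg\Gamma=Z_K^M$, and B\'ezout's inequality \cite[Sec.~12.3]{fulton} gives the upper bound.

\emph{2) Regular target-matrices.} On $\Gamma$ we also have $\Psi^{(m)\T}B^{(m)}=I$. If the projective closures of $\Gamma$ and of the graph meet at infinity, then some $B\ne0$ satisfies
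\begin{equation}\label{eq:inf}
B^{(m)}\Psi^{(m)}(B)^\T=\Psi^{(m)}(B)^\T B^{(m)}=0,\quad\forall m .
\end{equation}
Call the target-matrices \emph{regular} if \eqref{eq:inf} forces $B=0$ and all solutions of \eqref{eq:sed} are simple. In that case the projective intersection misses a hyperplane, so it is finite. It is also transversal, so it consists of exactly $Z_K^M$ points.

Regularity is an open condition in the Euclidean topology. Its first requirement is open by compactness of the unit sphere. The $Z_K^M$ simple solutions persist, and by the upper bound there are no others. Regularity is also a constructible condition. Consequently, in any complex affine space with one regular member, the non-regular members lie in a proper algebraic subset.

It remains to find one regular decoupled diagonal set, and for this we may take $M=1$. With $Q_k=\diag(\Phi_{k1},\ldots,\Phi_{kK})$ we have $\Psi(B)=\Phi\circ B$. We show that almost every $\Phi\in\C^{K\times K}$ is regular.

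\emph{3) No solutions at infinity.} Let $\mathcal R_r$ be the manifold of matrices of rank $r\ge1$, and let $q_\Phi(B)=\sum\Phi_{k\ell}B_{k\ell}^2$. The map $(B,\Phi)\mapsto q_\Phi(B)$ is a submersion on $\mathcal R_r\times\C^{K\times K}$, because $B\ne0$. By the parametric Sard theorem, for almost every $\Phi$ zero is a regular value of $q_\Phi$ on every $\mathcal R_r$.

The tangent space of $\mathcal R_r$ at $B$ consists of the matrices $E_1B+BE_2$. If $B\in\mathcal R_r$ satisfies \eqref{eq:inf}, then
\begin{equation*}
q_\Phi(B)=\Tr(\Psi^\T B)=0,\quad \Tr\big(\Psi^\T(E_1B+BE_2)\big)=0 .
\end{equation*}
This makes $B$ a critical point of $q_\Phi|_{\mathcal R_r}$ with value zero, which has just been excluded.

\emph{4) Simple solutions.} The equations are equivalent to $\Phi\circ B-B^{-\T}=0$. Their $K^2\times K^2$ Jacobian is $\mathcal J=\diag(\Phi)+\mathcal J_0(B)$, where $\mathcal J_0$ does not involve $\Phi$. Fix a set $\mathcal P$ of positions. On the invertible matrices with support exactly $\mathcal P$, define
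\begin{equation*}
\eta(B)\triangleq\big((B^{-\T})_{k\ell}/B_{k\ell}\big)_{(k,\ell)\in\mathcal P}.
\end{equation*}
A solution with support $\mathcal P$ satisfies $\eta(B)=\Phi_{\mathcal P}$. Almost every $\Phi_{\mathcal P}$ is a regular value of $\eta$, and then has finitely many preimages. At each of them the principal submatrix $\mathcal J_{\mathcal P\mathcal P}=-\diag(B_{\mathcal P})\,d\eta$ is invertible.

These preimages do not depend on the entries of $\Phi$ outside $\mathcal P$. At each of them, $\det\mathcal J$ is a polynomial in those entries, and the coefficient of their product is $\det\mathcal J_{\mathcal P\mathcal P}\ne0$. So $\det\mathcal J\ne0$ almost everywhere. Fubini's theorem and a union over $\mathcal P$ complete the proof.
\end{IEEEproof}

Note that $\mathcal Q$ may be the space of all symmetric $\Omega_k$. For $T\ge K$ and observations of full row rank, \eqref{eq:targets} is a linear map of the symmetric matrices with blocks $P_k^{(m,m')}$ onto this space. By Fubini's theorem, for almost all SCV covariance matrices the likelihood equations have exactly $Z_K^M$ complex solutions w.p.1. We may also take $\mathcal Q$ to be the space of diagonal target-matrices, so exact joint diagonalizability does not reduce the count.

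The count also shows that coupling the datasets creates no additional complex solutions. Let $Q$ be generic, and let $Q^0$ be obtained from it by setting the target-matrices with $m\ne m'$ to zero. Both are regular, so $Q^0+z(Q-Q^0)$ is regular for all but finitely many $z\in\C$. Continuation along a path from $z=0$ to $z=1$ which avoids these values is a bijection. It maps the $M$-tuples of standard SeDJoCo solutions onto all extended SeDJoCo solutions, including the ML estimate. This gives an exhaustive form of the dataset-by-dataset initialization suggested in \cite{weiss}.

\subsection{Real Solutions}
If the target-matrices are only required to make the $\Omega_k$ PD, Lemma~\ref{lem:triples} gives much better constants than those of Theorem~\ref{thm:main}.

\begin{prop}[many real solutions]\label{prop:real}
For $K\ge3$ there are diagonal target-matrices, with all $\Omega_k$ PD, for which \eqref{eq:sed} has at least $5^{M\tau(K)}$ simple real solutions.
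\end{prop}

\begin{IEEEproof}
Using decoupled copies, we may take $M=1$. Put $\Phi_{ii}=1$, and for $i<j$ put $\Phi_{ij}=2$ and $\Phi_{ji}=(1+\eps_{ij})/2$. The equations are $\sum_\ell\Phi_{i\ell}B_{i\ell}B_{j\ell}=1_{\{i=j\}}$. Near $B=I$, those with $i\le j$ determine $B$ analytically from $\eps$ and the entries $x_{ij}=B_{ij}$, $i<j$. They give $B_{ii}=1+O(\|x\|^2)$ and
\begin{equation*}
B_{ji}=-2x_{ij}-\sum_{\ell\ne i,j}\Phi_{i\ell}B_{i\ell}B_{j\ell}+O(\|x\|^3).
\end{equation*}
The remaining equations become
\begin{equation*}
\eps_{ij}x_{ij}-\sum_{\ell\ne i,j}(\Phi_{j\ell}-\Phi_{ji}\Phi_{i\ell})B_{i\ell}B_{j\ell}+O(\|x\|^3)=0 .
\end{equation*}
To first order, $B_{i\ell}$ is $x_{i\ell}$ or $-2x_{i\ell}$. At $\eps=0$ we have $\Phi_{j\ell}\in\{2,\frac12\}$ and $\Phi_{ji}\Phi_{i\ell}\in\{1,\frac14\}$. No coefficient vanishes, so Lemma~\ref{lem:triples} applies.
\end{IEEEproof}

The largest number of simple real solutions, over all PD $\Omega_k$, therefore lies between $(5^{1/8}-o(1))^{MK^2}$ and $(\pi/2+o(1))^{MK^2}$ as $K\to\infty$. The two bases are about $1.22$ and $1.57$.

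\section{Low-Dimensional Examples}\label{sec:ex}
\subsection{Solution Counts}
Table~\ref{tab} lists the values of \eqref{eq:IK}. Orderings and signs account for all solutions of standard SeDJoCo when $K=2$, but for less than $0.3\%$ of the complex solutions when $K=6$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$K$ & 2 & 3 & 4 & 5 & 6\\ \hline
$2^KK!$ & 8 & 48 & 384 & 3840 & 46080\\ \hline
$Z_K$ & 8 & 80 & 1920 & 114432 & 16630784\\ \hline
B\'ezout bound & 16 & 512 & $2^{16}$ & $2^{25}$ & $2^{36}$\\ \hline
\end{tabular}
\caption{The generic number of complex solutions for $M=1$.}
\label{tab}
\end{table}

\subsection{One Dataset with $35$ Sources}
The large $K_0$ in Theorem~\ref{thm:main} is not needed for a single non-separating maximum. Repeat steps 1--4 of its proof with $M=1$, $K=35$, $d=7$ and $h_\Theta=h_*$, using the nondegenerate minimum $W$. The resulting likelihood has, w.p.1 for all large $T$, a local maximum at which every output draws nearly a quarter of its power from each of four sources.

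\subsection{Five Datasets with Two Sources}
In IVA, two temporally i.i.d.\ sources suffice. The mechanism is that of twisted states in a ring of oscillators \cite{wiley}. Let $J$ be the adjacency matrix of the $5$-cycle, and first take $\Sigma_1=\Sigma_2=I+rJ$ with a small $r>0$. Then every $\mathcal K_{k\ell}$ equals $\Sigma_1^{-1}\circ\Sigma_1=I+w(2I-J)$, where $w=r^2+O(r^3)$. By \eqref{eq:limit}, $-\mathcal L$ tends, up to a constant, to
\begin{multline*}
\sum_{m\in\Z_5}\Big(\tfrac12\|G^{(m)}\|_{\rm F}^2-\log|\det G^{(m)}|\Big)\\
+\frac w2\sum_{m\in\Z_5}\|G^{(m)}-G^{(m+1)}\|_{\rm F}^2 .
\end{multline*}
The $5$-tuples of rotations, with angles $\theta_m$, form a valley of the first sum. There the second term equals $10w-2w\sum_m\cos(\theta_m-\theta_{m+1})$. Modulo a common rotation, it has a nondegenerate local minimum at $\theta_m=m\cdot72^\circ$, since $\cos72^\circ>0$.

Common left rotations act freely and preserve both sums, so Lemma~\ref{lem:valley} applies on the quotient. For small $r$ it gives a circle of local minima near $\theta_m=\theta+m\cdot72^\circ$. The function is strictly larger on the boundary of a small compact neighborhood of this circle. That inequality survives when $\Sigma_2$ is replaced by $I+r'J$, with $r'\ne r$ close to $r$, which makes the model identifiable \cite{anderson}. It also survives, w.p.1, for all large $T$.

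The likelihood thus has a local maximum in this neighborhood. Modulo $90^\circ$, the five angles are $18^\circ$ apart, so one lies within $9^\circ$ of $45^\circ$. Since $\sin^236^\circ>1/3$, in that dataset each output draws more than a third of its power from each source.

\section{Conclusion}\label{sec:conc}
Exact knowledge of the covariance matrices, a small iCRLB and unlimited data do not ensure that the local maxima of the Gaussian IVA likelihood separate the sources. There can be $e^{cMK^2}$ of them at which all outputs remain mixed, and this order is the largest possible. A guarantee for a local solver of extended SeDJoCo must therefore restrict either the initial guess or the source model. We also showed that the equations have exactly $Z_K^M$ complex solutions generically, and that all of them are reached by continuation from the separate ICA problems.

Our local maxima occur on an open set of models. We have not shown that such models are typical, and we give no estimate of the depth of the maxima or of the observation length at which they appear. The exact growth rate of the largest number of real solutions, between $5^{1/8}$ and $\pi/2$, is also left undetermined.

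\appendices
\section{Perturbation of a Valley}\label{app:valley}
Choose coordinates $(u,v)$ around $p$ in which $\mathcal V=\{v=0\}$. Along $\mathcal V$ the function $f$ is locally constant, $\partial_vf=0$, and $\partial_v^2f$ is PD. By the implicit function theorem, $\partial_v(f+\eps g_\eps)=0$ has a smooth solution $v(u,\eps)$ with $v(u,0)=0$. Substituting it gives the reduced function
\begin{equation*}
f(p)+\eps\big(g_0(u,0)+\eps\,\omega(u,\eps)\big),
\end{equation*}
with $\omega$ smooth. For small $\eps>0$ this function has a nondegenerate local minimum, which tends to $p$. Its Hessian is the Schur complement of the PD $v$-block in the full Hessian. The full Hessian is therefore PD, which proves Lemma~\ref{lem:valley}.

\section{Rigidity of the Pattern of $W$}\label{app:rigid}
We may normalize $L_0=I$. The $13$ blocks on a spanning tree are then arbitrary, and they determine all $L_i$ and $R_j$ smoothly. So $\mathcal W_d$ is an embedded copy of $\Or(d)^{13}$.

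The cost $h_*$ vanishes on $\mathcal W_d$ and is invariant under block-diagonal orthogonal factors on either side. It thus suffices to find the kernel of its Hessian at $W\otimes I_d$. This kernel consists of the tangent vectors of $\Or(7d)$ with blocks $W_{ij}E_{ij}$ on $\mathcal S$ and zeros elsewhere. We must show that $E_{ij}=\dot L_i+\dot R_j$ for some antisymmetric $\dot L_i$ and $\dot R_j$.

Let rows $i,i'$ and columns $j,j'$ form a rectangle in $\mathcal S$. Linearizing the orthogonality of these two block rows, and of these two block columns, gives
\begin{align}
E_{ij}+E_{i'j}^\T&=E_{ij'}+E_{i'j'}^\T,\label{eq:r1}\\
E_{ij}^\T+E_{ij'}&=E_{i'j}^\T+E_{i'j'}.\label{eq:r2}
\end{align}
Let $E^+_{ij}$ and $E^-_{ij}$ be the symmetric and antisymmetric parts of $E_{ij}$.

\emph{Symmetric parts.} By \eqref{eq:r1} and \eqref{eq:r2}, $E^+$ agrees on opposite corners of every rectangle. For $v\in\{1,2,4\}$ this gives
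\begin{equation*}
E^+_{i,i+v}=E^+_{i+v,i+2v},\qquad E^+_{i+v,i+v}=E^+_{i,i+2v}.
\end{equation*}
The first identity makes $E^+_{i,i+v}$ independent of $i$. The second then makes all $28$ blocks $E^+_{ij}$ equal. The normalization of a block row gives $\sum_jE^+_{ij}=0$, so they all vanish.

\emph{Antisymmetric parts.} By \eqref{eq:r1},
\begin{equation}\label{eq:r3}
E^-_{ij}-E^-_{i'j}=E^-_{ij'}-E^-_{i'j'} .
\end{equation}
This relation is preserved when terms $\dot L_i+\dot R_j$ are subtracted. Subtract column terms so that $E^-$ vanishes on row $0$, whose support is $\mathcal C=\{0,1,2,4\}$. Every other row meets $\mathcal C$ in two columns, where its values agree by \eqref{eq:r3}. After subtracting row terms, $E^-$ therefore vanishes on all columns in $\mathcal C$.

Take a column $j\notin\mathcal C$ and its four rows. Each column of $\mathcal C$ meets exactly two of these rows, and \eqref{eq:r3} equates their values in column $j$. The four pairs obtained are distinct, since two rows share only two columns. A simple graph with four vertices and four edges is connected. So $E^-$ is constant on column $j$, and a column term removes it. This proves Lemma~\ref{lem:rigid}.

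\end{document}
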